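# ON THE GENERALISED COMPLEMENTARITY PROBLEM WITH A MAJORISED OBSTACLE IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

In Yao's existence theorems for coercive complementarity problems of obstacle type in $\mathbf R^n$, the obstacle need only be continuous and majorised in the order of the cone. This paper examines how much of this survives in a separable Hilbert space. A constant $\kappa(K)\in[0,1]$ is attached to each closed convex cone $K$. The problem with mapping $f(x)=x-a$ is shown to be solvable for every $a$ and every majorised $L$-Lipschitz obstacle if and only if $\kappa(K)L\le 1$. Above this bound, an example without even approximate solutions is constructed on the given cone. For bounded coercive mappings of class $(S)_+$, and continuous majorised obstacles that are bounded on bounded sets, solvability is guaranteed exactly when $\kappa(K)=0$. Every value of $\kappa$ in $[0,1]$ occurs. For the nonnegative cone of $H^s(\mathbf R^d)$, the constant is $1$ if $0\le s\le d/2$ and $0$ if $s>d/2$.

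## 1. Introduction

Let $K$ be a closed convex cone in a separable real Hilbert space $H$, let $K^*=\{z:\langle z,k\rangle\ge0,\ \forall k\in K\}$, and let $f$ and $m$ map $H$ into itself. The *implicit complementarity problem* with *obstacle* $m$ is to find $x\in H$ such that

$$x\in m(x)+K,\qquad f(x)\in K^*,\qquad \langle f(x),x-m(x)\rangle=0. \tag{1}$$

More generally, given a point-to-set mapping $F$ and a mapping $\theta$, one seeks $x$ and $y\in F(x)$ such that

$$x\in m(x)+K,\qquad \theta(x,y)\in K^*,\qquad \langle \theta(x,y),x-m(x)\rangle=0. \tag{2}$$

We call $m$ *majorised* (by $u_0\in H$) if

$$u_0-m(x)\in K,\qquad \forall x\in H. \tag{3}$$

Extending work of Chan and Pang [4] and Parida and Sen [11], Yao [15, Theorems 3.7 and 3.8] obtained solutions to coercive problems of these forms on solid cones of $\mathbf R^n$. His obstacle is an arbitrary continuous majorised mapping.

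In infinite dimensions, the usual existence theorems ask more of the obstacle. They rely on compactness [8], on preservation of the order [13], or on a small Lipschitz constant. See [1] for several such theorems, and [3, 6] for other results on (1). If $f$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz and $m$ is $L$-Lipschitz, then (1) has a unique solution for $L<\mu/\Lambda$, by a theorem of Nesterov and Scrimali [9]. Wachsmuth [14] enlarged this range for gradient mappings. For $f(x)=x-a$, both conditions read $L<1$. Under (3), Browder's fixed point theorem [2] adds the case $L=1$.

In this paper, we ask how far beyond $L=1$ condition (3) guarantees a solution. The answer depends on the cone through a single number. Let $\kappa(K)$ be the least $c\ge0$ such that

$$\liminf_n\,\langle z_n-z,k_n-k\rangle\ \ge\ -c\,\limsup_n\|z_n-z\|\,\limsup_n\|k_n-k\| \tag{4}$$

whenever $k_n\in K$ and $z_n\in K^*$ converge weakly to $k$ and $z$. Our principal result is the following.

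*Problem (1) with $f(x)=x-a$ is solvable for every $a\in H$ and every majorised $L$-Lipschitz obstacle if and only if $\kappa(K)L\le1$.*

Necessity is proved by constructing a counterexample on an arbitrary cone with $\kappa(K)L>1$. Sufficiency extends to strongly monotone Lipschitz mappings under the condition $\kappa(K)L\le\mu/\Lambda$. For majorised obstacles, this multiplies the existence range of [9] by $1/\kappa(K)$, although it gives no uniqueness. The threshold $1/\kappa(K)$ can be any number in $[1,\infty]$.

Section 2 collects notation and two known theorems. In Section 3, we construct the counterexample and prove the matching existence theorem. We then characterise the cones on which Yao's theorem holds for bounded data of class $(S)_+$, compute $\kappa$ for several families of cones, and apply the results to obstacle problems in Sobolev spaces.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $B_r$ for the closed ball of radius $r$ about $0$, and $P_A$ for the metric projection onto a nonempty closed convex set $A$. The projection is nonexpansive and satisfies

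$$\|q-P_Ah\|^2\le\|q-h\|^2-\|P_Ah-h\|^2,\qquad\forall q\in A. \tag{5}$$

Moreau's decomposition $h=P_Kh-P_{K^*}(-h)$ gives

$$P_{b+K}(a)=a+P_{K^*}(b-a). \tag{6}$$

When $f(x)=x-a$, problem (1) is equivalent to the equation $x=P_{m(x)+K}(a)$. We shall also use the fact that $u_n\rightharpoonup u$ implies

$$\|u_n-v\|^2=\|u_n-u\|^2+\|u-v\|^2+o(1),\qquad \forall v\in H. \tag{7}$$

The constants $c\geq 0$ for which (4) holds form a closed set containing $1$. Hence $\kappa(K)$ is well defined and lies in $[0,1]$. The left side of (4) equals $\liminf\langle z_n,k_n\rangle-\langle z,k\rangle$. Thus $\kappa(K)=0$ means that the inner product is weakly sequentially lower semicontinuous on $K^*\times K$.

The existence proofs start from the following finite-dimensional result.

**THEOREM 2.1** ([15, Theorem 2.1]). *Let $B\subset\mathbf R^n$ be nonempty, compact and convex, and let $C\subset\mathbf R^l$ be closed and convex. Let $X$ be a continuous point-to-set mapping from $B$ into $B$, and $F$ an upper semicontinuous one from $B$ into $C$, both with nonempty compact convex values. If $\theta:B\times C\to\mathbf R^n$ is continuous, then there exist $x\in X(x)$ and $y\in F(x)$ with $\langle\theta(x,y),u-x\rangle\ge0$ for all $u\in X(x)$.*

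The counterexample uses the set
$$D=\Big\{t\in\ell^2: t_i\ge0,\ \sum_i t_i\le1\Big\},$$
which is closed and convex but not totally bounded. The next statement is a standard consequence of a theorem of Lin and Sternfeld [7].

**THEOREM 2.2.** *For every $\varepsilon>0$ there exist $\delta>0$ and a $(1+\varepsilon)$-Lipschitz mapping $T:\ell^2\to D$ such that $\|t-Tt\|\ge\delta$ for all $t\in\ell^2$.*

PROOF. By [7], every convex subset of a normed space that is not totally bounded has a Lipschitz self-mapping $S$ with $\inf\|t-St\|>0$. Take such an $S$ on $D$. For small $\alpha>0$, the self-mapping $T_0=(1-\alpha)I+\alpha S$ of $D$ is $(1+\varepsilon)$-Lipschitz, and $\delta=\inf_D\|t-T_0t\|>0$. Put $T=T_0P_D$. Since $P_D$ is nonexpansive and fixes $Tt$, we have $\|t-Tt\|\ge\|P_Dt-T_0P_Dt\|\ge\delta$. ∎

REMARK. The following conventions are in force from now on.

1. $H$ is a separable real Hilbert space, $K\subset H$ is a closed convex cone, and $\kappa=\kappa(K)$.
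2. $C$ is a nonempty closed convex subset of $\mathbf R^l$.
3. $F$ is an upper semicontinuous point-to-set mapping from $H$ into $C$ with nonempty compact convex values.
4. $\theta:H\times C\to H$ is continuous. Problem (1) is the case $C=\{0\}$, $\theta(x,0)=f(x)$.
5. Continuity always refers to the norm topology.

## 3. The main results

We have no formula for the projection onto a general cone. Our first lemma shows that it is nevertheless almost affine along sequences that are almost extremal in (4).

**LEMMA 3.1.** *Let $\kappa>0$ and $\varepsilon,\eta>0$. There exist $k\in K$, $z\in K^*$ and bounded linear operators $W,V:\ell^2\to H$ such that*

*(i) $\|Wt\|\le(1+\varepsilon)\|t\|$ and $\|t\|\le(1+\varepsilon)\|Vt\|$ for all $t\in\ell^2$,*

*(ii) $k+Wt\in K$ for all $t\in D$,*

*(iii) $\|P_{K^*}(z-Wt)-z-\kappa Vt\|\le\eta$ for all $t\in D$.*

PROOF. Choose $c\in(0,\kappa)$ with $2\kappa(\kappa-c)<\eta^2$. There are sequences $k_n\rightharpoonup k$ in $K$ and $z_n\rightharpoonup z$ in $K^*$ that violate (4) for this $c$. Put $w_n=k_n-k$ and $v_n=z_n-z$. Along a subsequence, the norms and the inner products converge, and
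$$\lim\langle v_n,w_n\rangle<-c\,\lim\|v_n\|\,\lim\|w_n\|.$$
In particular, both norms have positive limits. After multiplying each sequence and its limit by a positive constant, we may assume that $\|v_n\|\to1$, $\|w_n\|\to1$ and $\langle v_n,w_n\rangle\le-c$.

Both sequences are weakly null. By passing inductively to a further subsequence, we may therefore arrange that
$$\big|\|v_i\|^2-1\big|\le4^{-i},\qquad \big|\|w_i\|^2-1\big|\le4^{-i},$$
and that $|\langle v_i,v_j\rangle|$, $|\langle w_i,w_j\rangle|$ and $|\langle v_i,w_j\rangle|$ are at most $2^{-i-j}$ for $i\ne j$.

Define $W_Nt=\sum_{i\ge1}t_iw_{N+i}$ and $V_Nt=\sum_{i\ge1}t_iv_{N+i}$. For finitely supported $t$, expanding the inner products gives

$$\begin{gathered}\big|\|W_Nt\|^2-\|t\|^2\big|\le4^{-N}\|t\|^2,\qquad \big|\|V_Nt\|^2-\|t\|^2\big|\le4^{-N}\|t\|^2,\\ \langle V_Nt,W_Nt\rangle\le(-c+4^{-N})\|t\|^2.\end{gathered} \tag{8}$$

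Thus the operators and these estimates extend to $\ell^2$, and (i) holds for large $N$. Since $K$ and $K^*$ are closed and convex and $\kappa\le1$, we also have
$$k+W_Nt\in K,\qquad z+\kappa V_Nt\in K^*,\qquad\forall t\in D.$$

It remains to show that $W_N,V_N$ satisfy (iii) for all large $N$. Suppose that, for infinitely many $N$, some $t^N\in D$ violates (iii). Put
$$w^N=W_Nt^N,\qquad p_N=P_{K^*}(z-w^N),\qquad q_N=z+\kappa V_Nt^N,$$
so that $\|p_N-q_N\|>\eta$. For each $h\in H$ we have $|\langle h,w^N\rangle|\le\sup_{n>N}|\langle h,w_n\rangle|$. Hence $w^N\rightharpoonup0$. Moreover, $\|p_N-z\|\le\|w^N\|$. Along a subsequence, then,
$$\|t^N\|\to s\le1,\qquad p_N\rightharpoonup p,\qquad \|p_N-z\|\to\beta.$$
By (8), $\|w^N\|\to s$, and by (7), $\lim\|p_N-p\|\le\beta$. Applying the definition of $\kappa$ to $k+w^N\in K$ and $p_N\in K^*$, we obtain
$$\liminf\langle p_N-z,w^N\rangle=\liminf\langle p_N-p,w^N\rangle\ge-\kappa\beta s.$$
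Consequently,
$$\liminf\|p_N-(z-w^N)\|^2\ge\beta^2-2\kappa\beta s+s^2\ge(1-\kappa^2)s^2.$$
On the other hand, (8) gives
$$\limsup\|q_N-(z-w^N)\|^2\le(\kappa^2-2\kappa c+1)s^2.$$
Since $q_N\in K^*$, inequality (5) yields
$$\limsup\|q_N-p_N\|^2\le2\kappa(\kappa-c)s^2<\eta^2,$$
which is a contradiction. ∎

We can now construct the counterexample.

**THEOREM 3.2.** *If $\kappa L>1$, there exist $a\in H$ and an $L$-Lipschitz obstacle $m$, majorised by $0$ and with bounded range, such that*
$$\inf_{x\in H}\|x-P_{m(x)+K}(a)\|>0.$$
*In particular, problem (1) with $f(x)=x-a$ has no solution.*

PROOF. Choose $\varepsilon>0$ with $(1+\varepsilon)^3\le\kappa L$, and take $T$ and $\delta$ from Theorem 2.2. Apply Lemma 3.1 with this $\varepsilon$ and
$$\eta=\frac{\kappa\delta}{2(1+\varepsilon)}.$$
The operator $V$ is injective and has closed range. Let $R:H\to\ell^2$ be the orthogonal projection onto that range followed by $V^{-1}$. Then $RV=I$ and $\|R\|\le1+\varepsilon$. Define
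$$a=-k-z,\qquad t(x)=\kappa^{-1}R(x+k),\qquad m(x)=-k-WT(t(x)).$$
The obstacle $m$ has bounded range and Lipschitz constant at most $(1+\varepsilon)^3/\kappa\le L$. It is majorised by $0$, by Lemma 3.1 (ii).

Fix $x\in H$ and write $t=t(x)$. Since $m(x)-a=z-WTt$, formula (6) and Lemma 3.1 (iii) give
$$P_{m(x)+K}(a)=-k+\kappa VTt+e,\qquad\|e\|\le\eta.$$
It follows that $R\big(x-P_{m(x)+K}(a)+e\big)=\kappa(t-Tt)$. Hence
$$(1+\varepsilon)\big(\|x-P_{m(x)+K}(a)\|+\eta\big)\ge\kappa\delta,$$
and so $\|x-P_{m(x)+K}(a)\|\ge\eta$. ∎

For the converse we use a Galerkin method in which $K^*$ is approximated from within. The approximate multipliers then lie in $K^*$, and (3) supplies a sequence in $K$ to pair with them in (4).

**LEMMA 3.3.** *Let $g:H\to K$ be continuous and let $r>0$. Suppose that $g$ and $x\mapsto\theta(x,F(x))$ are bounded on $B_r$. Then there exist $x_n\in B_r$, $y_n\in F(x_n)$ and $\lambda_n\ge0$ with the following properties, where $\theta_n=\theta(x_n,y_n)$, $h_n=\theta_n+\lambda_nx_n$ and $k_n=g(x_n)$:*

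*(i) $\lambda_n(r-\|x_n\|)=0$ and $\langle\theta_n,x_n\rangle\le-\lambda_nr^2$,*

*(ii) $\lambda_n\to\lambda$, $x_n\rightharpoonup x$, $k_n\rightharpoonup k$ and $h_n\rightharpoonup z$, where $x+k\in K$ and $z\in K^*$,*

*(iii) along every subsequence,*
$$\langle z,x+k\rangle+\limsup\langle\theta_n,x_n-x\rangle\le\kappa\,\limsup\|h_n-z\|\,\limsup\|k_n-k\|.$$

PROOF. Let $\{p_i\}$ be dense in $K^*$. Choose increasing finite-dimensional subspaces $H_n$ with dense union such that $p_1,\dots,p_n\in H_n$. Let $\Pi_n$ be the orthogonal projection onto $H_n$. For $x\in H_n\cap B_r$, put
$$X(x)=\{u\in H_n:\langle p_i,u+g(x)\rangle\ge0,\ 1\le i\le n\},\qquad X_r(x)=X(x)\cap B_r.$$
These convex sets contain $0$, since $g(x)\in K$. The graph of $X_r$ is closed. If $u\in X_r(x)$ and $x^j\to x$, then the points $u+\Pi_n(g(x)-g(x^j))$ lie in $X(x^j)$ and tend to $u$. Their radial retractions onto $B_r$ lie in $X_r(x^j)$ and also tend to $u$. Thus $X_r$ is continuous.

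By Theorem 2.1, there exist $x_n\in X_r(x_n)$ and $y_n\in F(x_n)$ such that $x_n$ minimises $\langle\Pi_n\theta_n,\cdot\rangle$ on $X_r(x_n)$. The point $0$ is feasible and satisfies the only nonlinear constraint, $\|u\|^2\le r^2$, strictly. The Kuhn–Tucker theorem [12, Section 28] therefore gives $\lambda_n\ge0$ and $\alpha_i\ge0$ with
$$z_n:=\Pi_n\theta_n+\lambda_nx_n=\sum_{i\le n}\alpha_ip_i,\qquad \alpha_i\langle p_i,x_n+k_n\rangle=0,\qquad\lambda_n(r-\|x_n\|)=0.$$
Hence $z_n\in K^*$ and $\langle z_n,x_n+k_n\rangle=0$. It follows that
$$\langle\theta_n,x_n\rangle+\lambda_nr^2=\langle z_n,x_n\rangle=-\langle z_n,k_n\rangle\le0.$$
This proves (i) and shows that $\{\lambda_n\}$ is bounded.

Pass to a subsequence along which the limits in (ii) exist. Since $z_n=\Pi_nh_n$ and $\Pi_n\to I$ strongly, we have $z_n\rightharpoonup z$ and $\|z_n-z\|\le\|h_n-z\|+o(1)$. In particular, $z\in K^*$. Also $\langle p_i,x+k\rangle\ge0$ for every $i$, so $x+k\in K^{**}=K$. This proves (ii).

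Finally, weak convergence gives
$$0=\langle z_n,x_n+k_n\rangle=\langle z,x+k\rangle+\langle z_n-z,x_n-x\rangle+\langle z_n-z,k_n-k\rangle+o(1).$$
Since $\Pi_nx\to x$, we also have
$$\langle z_n-z,x_n-x\rangle=\langle\theta_n,x_n-x\rangle+\lambda_n\|x_n-x\|^2+o(1).$$
Now (iii) follows from (4) with $c=\kappa$. ∎

In the next theorem, the borderline case is handled by (7), in the manner of Opial's proof of the demiclosedness principle [10].

**THEOREM 3.4.** *Let $f:H\to H$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, with $\mu>0$. Let $\gamma>0$ satisfy*
$$\langle f(x)-f(x'),x-x'\rangle\ge\gamma\|f(x)-f(x')\|\,\|x-x'\|,\qquad\forall x,x'\in H; \tag{9}$$
*one may always take $\gamma=\mu/\Lambda$. If $m$ is majorised and $L$-Lipschitz and $\kappa L\le\gamma$, then problem (1) has a solution.*

PROOF. Replacing $m(x)$ by $m(x+u_0)-u_0$ and $f(x)$ by $f(x+u_0)$, we may assume that $u_0=0$. Apply Lemma 3.3 with $g=-m$ and $r>\|f(0)\|/\mu$. By (i) and strong monotonicity,
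$$\mu\|x_n\|^2\le\langle f(x_n)-f(0),x_n\rangle\le\|f(0)\|\,\|x_n\|.$$
Hence $\|x_n\|<r$, so that $\lambda_n=0$ and $f(x_n)=h_n\rightharpoonup z$.

Pass to a subsequence along which the limits
$$\rho=\lim\|x_n-x\|,\qquad\sigma=\lim\|f(x_n)-f(x)\|,\qquad\tau=\lim\|k_n-g(x)\|$$
exist. Then $\sigma\ge\mu\rho$ and $\tau\le L\rho$. By (7), the limits $\sigma'=\lim\|f(x_n)-z\|$ and $\tau'=\lim\|k_n-k\|$ also exist, and
$$\sigma^2=\sigma'^2+\|z-f(x)\|^2,\qquad\tau^2=\tau'^2+\|k-g(x)\|^2. \tag{10}$$
Since $\langle f(x),x_n-x\rangle\to0$, Lemma 3.3 (iii) and (9) give
$$\langle z,x+k\rangle+\gamma\sigma\rho\le\kappa\sigma'\tau'\le\kappa\sigma\tau\le\gamma\sigma\rho.$$
As $z\in K^*$ and $x+k\in K$, we conclude that $\langle z,x+k\rangle=0$ and that equality holds throughout.

If $\rho=0$, then $z=f(x)$ and $k=g(x)$ by continuity. If $\rho>0$, then $\kappa\sigma'\tau'=\kappa\sigma\tau>0$. This forces $\sigma'=\sigma$ and $\tau'=\tau$, and (10) again gives $z=f(x)$ and $k=g(x)$. In both cases $x$ solves (1). ∎

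Together, Theorems 3.2 and 3.4 give the exact threshold on every cone.

**THEOREM 3.5.** *For $L\ge0$, the following statements are equivalent:*

*(i) $\kappa(K)L\le1$,*

*(ii) problem (1) with $f(x)=x-a$ has a solution for every $a\in H$ and every majorised $L$-Lipschitz obstacle $m$,*

*(iii) $\inf_x\|x-P_{m(x)+K}(a)\|=0$ for every $a\in H$ and every majorised $L$-Lipschitz obstacle $m$ with bounded range.*

PROOF. Theorem 3.4 with $\gamma=1$ shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.2. ∎

The dependence on $\gamma$ in Theorem 3.4 is also optimal for each value of $\kappa$. Here the example is on an enlarged cone, and we do not claim sharpness on each individual cone when $\gamma<1$.

**COROLLARY 3.6.** *Let $0<\gamma\le1$ and $\kappa(K)L>\gamma$. Then $\kappa(K\times H)=\kappa(K)$, and on $K\times H$ there is an unsolvable problem (1) whose mapping is affine, $\gamma$-strongly monotone and $1$-Lipschitz, and whose obstacle is majorised and $L$-Lipschitz.*

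PROOF. The dual cone is $K^*\times\{0\}$, so the first assertion follows from (4). Take $a$ and an $(L/\gamma)$-Lipschitz obstacle $m$ from Theorem 3.2. With $\nu=\sqrt{1-\gamma^2}$, define
$$\tilde f(x,u)=(\gamma x+\nu u-a/\gamma,\ \gamma u-\nu x),\qquad \tilde m(x,u)=\big(m(\gamma^2x+\gamma\nu u),\,0\big).$$
These mappings have the stated properties. At a solution we would have $u=\nu x/\gamma$. Then $\tilde f(x,u)=((x-a)/\gamma,0)$ and $\tilde m(x,u)=(m(x),0)$, so $x$ would solve the problem of Theorem 3.2. ∎

We next identify the cones on which Yao's existence theorem for (2) remains valid. Conditions (a) and (b) below add nothing to continuity and majorisation when $H$ is finite-dimensional.

**THEOREM 3.7.** *We have $\kappa(K)=0$ if and only if problem (2) has a solution whenever the following conditions hold:*

*(a) $m$ is continuous, bounded on bounded sets, and majorised by some $u_0$,*

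*(b) $x\mapsto\theta(x,F(x))$ is bounded on bounded sets and of class $(S)_+$; that is, $x_n\rightharpoonup x$, $y_n\in F(x_n)$ and $\limsup\langle\theta(x_n,y_n),x_n-x\rangle\le0$ imply $x_n\to x$,*

*(c) there is an $r>0$ such that $\langle\theta(x,y),u_0-x\rangle\le0$ whenever $\|x-u_0\|=r$, $x\in m(x)+K$ and $y\in F(x)$.*

PROOF. If $\kappa>0$, Theorem 3.2 gives an unsolvable problem. It satisfies (a), (b) and (c) with $u_0=0$ and $r>\|a\|$.

Conversely, let $\kappa=0$. After a translation, assume that $u_0=0$, and apply Lemma 3.3 with $g=-m$. Since $\langle z,x+k\rangle\ge0$, part (iii) gives $\limsup\langle\theta_n,x_n-x\rangle\le0$. Hence $x_n\to x$ by (b), and (iii) then gives $\langle z,x+k\rangle=0$.

Along a subsequence, $y_n\to y\in F(x)$. Therefore $k=-m(x)$ and $z=\theta(x,y)+\lambda x$. In particular, $x\in m(x)+K$. If $\lambda>0$, then Lemma 3.3 (i) gives $\|x\|=r$ and $\langle\theta(x,y),-x\rangle\ge\lambda r^2>0$, contrary to (c). Thus $\lambda=0$, and $(x,y)$ solves (2). ∎

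REMARK. The coercivity conditions in [15, Theorems 3.6–3.8] are printed with a lower limit. They must be read with an upper limit, which is what the proof there uses: for $K=\mathbf R^2_+$, $m=0$ and $f\equiv(1,-1)$, the lower limit is $-\infty$ and there is no solution. Read in this way, they imply (c).

We now compute the constant for several families of cones.

**THEOREM 3.8.** *(i) If $K$ is the $\ell^2$-sum of finite-dimensional closed convex cones, then $\kappa(K)=0$. In particular, $\kappa(\ell^2_+)=0$.*

*(ii) If $K$ has nonempty interior, then $\kappa(K)=0$ when $K^*\cap B_1$ is compact, and $\kappa(K)=1$ otherwise.*

*(iii) For $0<c<1$ and $c'=\sqrt{1-c^2}$, the cone*
$$K_c=\{(\lambda,u,v)\in\mathbf R\times\ell^2\times\ell^2:\ \|v\|\le\lambda,\ \ c'|v_i|\le cu_i\ \ \forall i\}$$
*satisfies $\kappa(K_c)=c$.*

PROOF. (i) The inner product $\langle z_n,k_n\rangle$ is a sum of nonnegative terms, one for each finite-dimensional block. Each term converges to the corresponding term of $\langle z,k\rangle$. Fatou's lemma gives $\liminf\langle z_n,k_n\rangle\ge\langle z,k\rangle$.

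(ii) If $K^*\cap B_1$ is compact, then $z_n\to z$ in (4), and $\kappa=0$. Otherwise there is a sequence $z_n\rightharpoonup z$ in $K^*$ with $\lim\|z_n-z\|>0$. Let $e$ be an interior point of $K$. For a small $\alpha>0$, all the points $k_n=e-\alpha(z_n-z)$ lie in $K$. These two sequences show that $\kappa=1$.

(iii) Let $\{e_n\}$ be the standard basis of $\ell^2$. The sequences $(1,c'e_n,ce_n)\in K_c$ and $(1,0,-e_n)\in K_c^*$ show that $\kappa(K_c)\ge c$.

For the reverse inequality, let $k_n=(\lambda^n,u^n,v^n)\rightharpoonup k=(\lambda,u,v)$ in $K_c$ and $z_n=(\beta^n,p^n,q^n)\rightharpoonup z=(\beta,p,q)$ in $K_c^*$. We have $u^n\in\ell^2_+$. Also $p^n\in\ell^2_+$, because $(0,e_i,0)\in K_c$ for all $i$. By (i), $\liminf\langle p^n-p,u^n-u\rangle\ge0$. The scalar components converge, so
$$\liminf\langle z_n-z,k_n-k\rangle\ge-\limsup\|z_n-z\|\,\limsup\|v^n-v\|.$$
Let $Q_N$ set the first $N$ coordinates to zero. The definition of $K_c$ gives $\|Q_Nv^n\|\le c\|(Q_Nu^n,Q_Nv^n)\|$. Since each coordinate converges,
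$$\limsup_n\|v^n-v\|\le c\limsup_n\|k_n-k\|+c\|(Q_Nu,Q_Nv)\|+\|Q_Nv\|.$$
Letting $N\to\infty$ yields $\kappa(K_c)\le c$. ∎

As an application, we consider quasi-variational inequalities of obstacle type in Sobolev spaces. Let $s\ge0$, and give the real space $H^s(\mathbf R^d)$ the norm $\|(1-\Delta)^{s/2}u\|_{L^2}$. Let $K$ be its cone of nonnegative functions. Given $h\in H^{-s}(\mathbf R^d)$, the problem is to find $u\in H^s(\mathbf R^d)$ such that

$$u\ge m(u),\qquad\big((1-\Delta)^su-h,\ v-u\big)\ge0,\qquad\forall v\in m(u)+K, \tag{11}$$

where $(\cdot,\cdot)$ is the duality pairing. This is problem (1) with $f(u)=u-(1-\Delta)^{-s}h$. The oscillating sequence in the next proof is a Fourier version of the periodic construction of Cioranescu and Murat [5].

**THEOREM 3.9.** *(i) If $s>d/2$, then $\kappa(K)=0$. Problem (11) has a solution for every $h$ and every continuous majorised obstacle that is bounded on bounded sets.*

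*(ii) If $0\le s\le d/2$, then $\kappa(K)=1$. Problem (11) has a solution for every $h$ and every majorised $L$-Lipschitz obstacle if and only if $L\le1$.*

PROOF. By Theorems 3.5 and 3.7, it suffices to compute $\kappa(K)$.

(i) Let $k_n\rightharpoonup k$ in $K$, and let $\varepsilon>0$. Choose $\chi\in C_c^\infty(\mathbf R^d)$ with $0\le\chi\le1$ and $\|(1-\chi)k\|<\varepsilon$. By the compact Sobolev embedding, $\delta_n=\sup_{\operatorname{supp}\chi}|k_n-k|\to0$. Since $k_n\ge0$,
$$k_n-k\ge-\delta_n\chi-(1-\chi)k.$$
Thus $\operatorname{dist}(k_n-k,K)\le\delta_n\|\chi\|+\varepsilon$. As $\varepsilon$ is arbitrary, this distance tends to $0$. For any $z_n\rightharpoonup z$ in $K^*$, we therefore have
$$\langle z_n-z,k_n-k\rangle\ge-\|z_n\|\operatorname{dist}(k_n-k,K)+o(1)=o(1).$$
Hence $\kappa(K)=0$.

(ii) We construct $b\in H^s$ and $z_n\in K^*$ such that $z_n\le b$, $z_n\rightharpoonup z$ and $\inf\|z_n-z\|>0$. Taking $k_n=b-z_n$ in (4) then gives $\kappa(K)=1$.

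Put $\omega(\xi)=(1+|\xi|^2)^{-s}$ and
$$A_n(N)=\sum_{j\in\mathbf Z^d,\ 0<|j|_\infty\le N}\omega(nj).$$
Since $2s\le d$, we have $A_n(N)\to\infty$ as $N\to\infty$. Clearly $A_n(1)\le3^d$. Halving each coordinate of $j$ and rounding away from zero is at most $2^d$-to-one and does not increase $|j|$, so $A_n(2N)\le2^dA_n(N)$. Let $N_n$ be the first of $1,2,4,\dots$ with $A_n(N_n)\ge1$. Then
$$1\le A_n(N_n)\le A_n(2N_n)\le6^d. \tag{12}$$
The Fejér kernel
$$\Phi_n(x)=\sum_jc_{n,j}e^{ij\cdot x},\qquad c_{n,j}=\prod_{l=1}^d\Big(1-\frac{|j_l|}{2N_n}\Big)_+,$$
is nonnegative. Its coefficients lie in $[0,1]$, vanish for $|j|_\infty\ge2N_n$, and are at least $2^{-d}$ for $|j|_\infty\le N_n$.

Fix a nonzero Schwartz function $\psi\ge0$ whose Fourier transform is supported in $\{|\xi|\le1/3\}$. Put $\zeta_\xi=(1-\Delta)^{-s}(e^{i\xi\cdot x}\psi)$ and
$$z_n=(1-\Delta)^{-s}\big(\psi(x)\Phi_n(nx)\big)=\sum_jc_{n,j}\,\zeta_{nj}.$$
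The function $z_n$ is real. It lies in $K^*$, because $\langle z_n,k\rangle=\int\psi(x)\Phi_n(nx)k(x)\,dx\ge0$ for $k\in K$.

For $|\xi'|\le1/3$, the value $\omega(\xi+\xi')$ is comparable to $\omega(\xi)$, and each derivative of $\omega$ at $\xi+\xi'$ is $O(\omega(\xi))$. Integration by parts in the Fourier inversion formula and Plancherel's theorem therefore give a constant $M$, independent of $\xi$, such that
$$|\zeta_\xi(x)|\le M\omega(\xi)(1+|x|^2)^{-d},\qquad M^{-1}\omega(\xi)\le\|\zeta_\xi\|^2\le M\omega(\xi).$$
By (12), $z_n\le b$, where $b(x)=M(1+6^d)(1+|x|^2)^{-d}$ belongs to $H^s$.

For fixed $n$, the functions $\zeta_{nj}$ have disjoint Fourier supports. Hence (12) also gives
$$4^{-d}M^{-1}\le\|z_n-\zeta_0\|^2\le6^dM.$$
The Fourier transform of $z_n-\zeta_0$ vanishes on $\{|\xi|<n-1\}$, so $z_n\rightharpoonup\zeta_0$. This completes the construction. ∎

We close by noting that the gain beyond $L=1$ is due to the order bound (3), and that a bound in norm would not give it. Let $K=\ell^2_+$ and $f(x)=x$. By Theorems 3.4 and 3.8, problem (1) is solvable for every majorised Lipschitz obstacle. The obstacle $m=T$ of Theorem 2.2 is $(1+\varepsilon)$-Lipschitz and takes its values in $B_1$. Yet $P_{Tx+K}(0)=Tx\ne x$ for every $x$, so for this obstacle there is no solution.
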